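# Logarithmic Regret Bounds for Welfare Maximization in Games without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ players who repeatedly play an unknown finite game and want to maximize the sum of their payoffs. Each player sees only a noisy sample of its own payoff. The players have no identifiers and cannot exchange messages. We show that regret $O(\log T)$ is attainable whenever the players know $n$ and the graph of who affects whose payoff is strongly connected. This condition is weaker than the interdependence assumed in earlier work on general games. Our first algorithm has a finite-time bound that is polynomial in the parameters of the game. Our second has regret at most $(C^*+192\,\Gamma+o(1))\log T$. Here $C^*$ is the Lai–Robbins constant of a planner who sees every payoff, and $\Gamma$ is the cost of the cheapest signaling network inside the game. Neither term can be removed. If $n$ is unknown, every rate growing faster than $\log T$ is attainable, but $\log T$ is not. If some edge of the graph lies on no cycle, the worst-case regret is linear.

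## 1 Introduction

We consider a multi-armed bandit whose arms are the action profiles of a game. In each round, each of $n$ players chooses one coordinate of the profile and receives a random payoff, whose mean depends on the whole profile. A player observes neither the actions nor the payoffs of the others. The common goal is to maximize the welfare, which is the sum of all payoffs, up to a horizon $T$. Learning rules of this kind are called *completely uncoupled*.

The problem arises when cooperating devices affect one another through a mechanism that is hard to model. A wind turbine changes the airflow at its neighbors, and a transmitter interferes with nearby receivers. Each device measures only its own output, and the best profile may require it to accept a low output for the benefit of the others.

Marden, Young and Pao (2014) showed that, in *interdependent* games with exact payoffs, a completely uncoupled rule can play a welfare maximizer in a $1-\epsilon$ fraction of the rounds. Logarithmic regret has since been obtained for special payoff structures, or with explicit messages (Table 1). To our knowledge, it was open whether it is attainable in general games without messages.

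The natural approach is to signal through the payoffs. However, the players do not know who can hear whom, or how clearly. A player who hears nothing cannot tell whether the others have finished or are too faint to be heard. We make three contributions.

**1. Problem setup:** We replace interdependence by a condition on the influence graph of the game. Sublinear regret is attainable on all games with a given graph if and only if every edge lies on a directed cycle (Corollary 1 and Theorem 5).

**2. Algorithmic:** A change of action by one player is a changepoint in the payoffs of another. We use such changepoints to circulate a table of estimated payoffs. The table itself certifies that the signals were strong enough for everyone to receive it, so all players stop searching together. Our algorithms S-Elim and S-Audit are built on this routine.

**3. Regret bounds:** S-Elim has logarithmic regret at every horizon, including in games with several optimal profiles (Theorem 1). S-Audit shows that decentralization costs only an additive term in the leading constant (Theorem 2). Theorem 3 shows that such a term is necessary, and Theorem 4 shows that the knowledge of $n$ cannot be dropped.

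**Table 1: Comparison of guarantees for welfare maximization**

| Rule | Games | Messages | Guarantee |
|---|---|---|---|
| Marden et al. (2014) | interdependent, exact payoffs | none | optimal in a $1-\epsilon$ fraction of rounds |
| Menon and Baras (2013) | interdependent, exact payoffs | none | convergence in probability |
| Boursier and Perchet (2019) | collision games | none | $O(\log T)$ |
| Chang et al. (2022) | common mean payoff | none | nearly logarithmic |
| Kiremitci et al. (2025) | all | one bit per player and round | $O(\log T)$ |
| S-Elim, S-Audit ($n$ known) | strongly connected graph | none | $O(\log T)$ |
| Corollary 1 ($n$ unknown) | every edge on a cycle | none | any rate above $\log T$ |

Section 2 defines the problem and Section 3 gives the algorithms. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. Full proofs are in the appendices.

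## 2 Problem Setup

### 2.1 Preliminaries

Player $i\in[n]$ has $K_i$ actions and an unknown mean payoff function $u_i:A\to[0,1]$, where $A$ is the set of profiles. In round $t$ the players simultaneously choose a profile $a_t$, and player $i$ observes only $u_i(a_t)+\xi_{i,t}$. Given the past and $a_t$, the noises $\xi_{1,t},\dots,\xi_{n,t}$ are independent, centered and 1-sub-Gaussian. In the lower bounds they are standard Gaussian.

A *rule* is a randomized program. Every player runs its own copy from round 1, with private randomness. The inputs are the player's own number of actions, the horizon $T$ and, unless stated otherwise, $n$. A player is not told its index. Throughout, $c$ denotes a universal constant that may change from line to line.

**Definition 1.** A *link* from $j$ to $i\ne j$ is a pair of profiles $(a,a')$ that differ only in the action of $j$ and whose *strength* $s=|u_i(a)-u_i(a')|$ is positive. The *influence graph* has an edge $j\to i$ if there is a link from $j$ to $i$.

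**Assumption 1 (Connected game).** There are $n\ge2$ players and the influence graph is strongly connected.

**Discussion 1.** A game is *interdependent* if, at every profile, every nonempty proper set of players can change the payoff of some outsider by changing its own actions. Such a game is connected, because a graph that is not strongly connected has a nonempty proper set with no outgoing edge. Assumption 1 needs each edge to be witnessed at just one profile. It implies $K_i\ge2$ for every $i$, and hence $|A|\ge2^n$.

### 2.2 Regret Definition

Let $W(a)=\sum_iu_i(a)$ and $\Delta_a=\max_bW(b)-W(a)\le n$. Let $\Delta_{\min}$ be the smallest positive gap. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$
A rule is *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every connected game.

### 2.3 Problem Complexity

Let $\gamma$ be the largest number such that the links of strength at least $\gamma$ form a strongly connected graph on $[n]$. Put $M=\max\{|A|,1/\gamma\}$. The two leading constants are
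$$C^*=\sum_{a:\Delta_a>0}\frac{2n}{\Delta_a},\qquad \Gamma=\min_{\mathcal S}\sum_{(a,a')\in\mathcal S}\frac{\Delta_a+\Delta_{a'}}{s^2}.$$
The minimum is over sets $\mathcal S$ of links that form a strongly connected graph on $[n]$, and $s$ is the strength of the link in question. We call each summand of $\Gamma$ the *cost* of its link. The sum defining $C^*$ runs over profiles, whereas $2(n-1)$ links suffice for $\Gamma$. The players know none of these quantities.

## 3 Algorithms

The first routine tries to compute the OR of the players' bits. Its integer parameter $N\ge2$ is a guess at the difficulty of the game. We call $N$ *adequate* if $N\ge|A|$ and $\gamma>4/N$.

> **Algorithm 1: Flood$(N)$.** A player starts *active* if its input bit is 1. Repeat the following stage $32N^3$ times, with $m=\lceil8N^2\log(8N)\rceil$.
>
> 1. Draw a uniform action and play it for $m$ rounds.
> 2. If active, draw a fresh uniform action. Otherwise keep the same action. Play it for $m$ rounds.
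> 3. Become active if the average payoffs of the two blocks differ by more than $2/N$.
>
> Output 1 if active, and 0 otherwise.

We use floods in two ways, each with a confidence parameter $\lambda\ge1$.

* A *cell* is a sequence of $\lceil3\lambda\rceil$ floods. A player *marks* the cell by using input 1 in all of them, and otherwise uses input 0. It *reads* the cell as marked if more than half of its outputs are 1. A player always reads its own marks.
* A *broadcast* sends one of $Q$ messages from a designated player, using $\ell=\lceil8\log Q+128\lambda\rceil$ floods. The sender inputs a codeword from a fixed binary code with minimum distance greater than $\ell/4$. The others input 0, and everyone decodes to a nearest codeword.

The second routine names the players and circulates their payoffs. Every step has a fixed duration. A player who *gives up* marks no further cells, still takes part in the floods, plays action 1 during sampling, and returns $\bot$.

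> **Algorithm 2: Survey$(N,\lambda)$**, for $N\ge n^2$.
>
> 1. **Names.** There are $N$ cells. Mark one uniformly at random. Give up unless exactly $n$ cells are read as marked. Take as *label* the rank of your own cell among them.
> 2. **Sizes.** There is a cell $(i,k)$ for each $i\in[n]$ and $k\in[N]$. A player with label $i$ and $K$ actions marks $(i,K)$, or gives up if $K>N$. Give up unless exactly one size is read for each label and the product of the sizes is at most $N$.
> 3. **Sampling.** There are $N$ blocks of $\lceil8N^2\lambda\rceil$ rounds. In block $b$, play your coordinate of the $b$-th profile in lexicographic order, or action 1 if there is no such profile. Round your average payoff to the nearest point of $\{0,1/N,\dots,1\}$.
> 4. **Table.** There is a cell $(i,b,v)$ for each label $i$, block $b$ and grid point $v$. Mark the cells that record your rounded averages. Give up unless exactly one value $\hat u_i(a)$ is read for each label $i$ and profile $a$.
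> 5. **Certificate.** If the links of the game $\hat u$ with strength greater than $6/N$ form a strongly connected graph, return your label and the *table* $\hat u$. Otherwise return $\bot$.

Our first learning rule surveys until it succeeds, and then samples profiles in epochs. Its estimates $h(a)$ of the gaps are recomputed after each epoch from the latest broadcasts alone. Errors are therefore forgotten, which allows early epochs to use short messages.

> **Algorithm 3: S-Elim.** For $N=n^2,n^2+1,\dots$, run Survey$(N,\log(3N^5T))$ until it returns a table. Keep this $N$ and your label, and set $h\equiv0$. Then run epochs $k=0,1,\dots$, with $H=H_k=N^{2^k}$ and $\lambda=\lambda_k=11\log H_k$.
>
> 1. Let $a^\circ$ be the first minimizer of $h$. Give each profile $a$ a period of $H$ rounds. Play $a$ in the first $m(a)=\min\{H,\lceil128n^2\lambda/h(a)^2\rceil\}$ of them and $a^\circ$ in the rest. If $h(a)=0$, then $m(a)=H$.
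> 2. For each $a$, take the interval of radius $\sqrt{2\lambda/m(a)}$ around your average over those $m(a)$ rounds. Round its ends outward to multiples of $1/H$ and clip them to $[0,1]$. Call the result $[L_i(a),U_i(a)]$.
> 3. In label order, broadcast all your intervals, with $Q=(H+1)^{2|A|}$.
> 4. Set $h(a)=\max\{0,\ \max_b\sum_iL_i(b)-\sum_iU_i(a)\}$.

Our second rule obtains a table cheaply and then verifies it. For $T\ge16$, put
$$L=\log T,\qquad N=\max\{n^2,\lceil\sqrt{\log L}\rceil\},\qquad r=\lceil3\log_2L\rceil .$$
From a table $\hat u$, a fixed deterministic procedure computes the following.

* The welfare $\hat W$ and gaps $\hat\Delta_a$ of the game $\hat u$, and a *target* $\hat a$ that maximizes $\hat W$.
* A cheapest strongly connected set among the links of $\hat u$ with strength $\hat s>6/N$. Costs are computed from $\hat u$. Each link from $j$ to $i$ is ordered so that $\hat u_i(a')>\hat u_i(a)$.
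* Within that set, a spanning *out-tree* directed away from label 1 and a spanning *in-tree* directed toward label 1.

A *signal* on a link $(a,a')$ from $j$ to $i$ consists of two blocks of $\lceil64L/\hat s^2\rceil$ rounds. The holders of the table play $a$ throughout, except that label $j$ switches to $a'_j$ in the second block if it *says yes*. Label $i$ records $d$, its second average minus its first.

> **Algorithm 4: S-Audit.**
>
> 1. Run Survey$(N,\log(3rN^3L^3))$ exactly $r$ times. Keep the first table and label returned.
> 2. Reserve a separate window of $\lceil15nN^3L\rceil$ rounds for every possible table, in a fixed order. In the window of your own table, carry out (a)–(d). At all other times play your coordinate of your target, or action 1 if you have no table.
>    - **(a) Audit.** Play each profile $a$ for $m_a=\lceil2nL/g_a^2\rceil$ rounds, where $g_a=\max\{\hat\Delta_a,1/N\}$. Pass if each of your averages is within $2/N$ of your entry in the table.
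>    - **(b) Probe.** Signal on every out-tree link, always saying yes. Pass if $d\ge3\hat s/4$ on your incoming link. Label 1 always passes.
>    - **(c) Report.** Signal on the in-tree, leaves first. *Approve* if you passed (a) and (b) and found $d\ge\hat s/4$ on all your incoming in-tree links. Say yes if and only if you approve.
>    - **(d) Commit.** Label 1 *commits* if it approves. Signal on the out-tree, root first. Commit if $d\ge\hat s/4$ on your incoming link. Say yes if and only if you have committed.
> 3. After the last window, play your target until the end if you committed. Otherwise run S-Elim.

**Duration of the routines:** A flood lasts $O(N^5\log N)$ rounds. A survey has at most $2nN^2$ cells and lasts $O(nN^7\lambda\log N)$ rounds. The audit takes at most $3nN^3L$ rounds and the signals at most $12nN^2L$, so together they fit in a window.

## 4 Main Results

Lemmas 1 and 2 and Theorems 1 and 2 are under Assumption 1. Both lemmas hold conditionally on everything that happened before the routine began.

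**Lemma 1 (Reliability of floods).** *Let $N\ge n$.*

*(a) If all inputs are 0, or if $N$ is adequate, then with probability at least $15/16$ every player outputs the OR of the inputs.*

*(b) If a cell is unmarked, or if $N$ is adequate, then with probability at least $1-e^{-\lambda}$ every player reads it correctly.*

*(c) The code used in a broadcast exists. If $N$ is adequate, then with probability at least $1-e^{-\lambda}$ every player decodes correctly.*

The proof is in Appendix A. When $N$ is too small, marks can be missed, but false marks remain unlikely.

**Lemma 2 (Unanimity of surveys).** *Outside an event of probability at most $3N^3e^{-\lambda}$, either every player returns $\bot$ or the survey succeeds. Success means that the labels are distinct, everyone returns the same table, every entry is within $1/N$ of the truth, and $N$ is adequate. Outside the same event, the survey succeeds whenever $N\ge\max\{|A|,9/\gamma\}$ and the players mark distinct cells in step 1.*

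**Proof (Outline).** A complete table shows that all $n$ players took part, so it is accurate. An accurate table that passes step 5 shows that $N$ is adequate, so everyone else has read it too. See Appendix B.

**Theorem 1 (Finite-time bound of S-Elim).** *For every $T\ge2$,*
$$R_T\le\underbrace{cM^9\log T}_{(a)}+\underbrace{c\sum_{a:\Delta_a>0}\frac{n^2\log T}{\Delta_a}}_{(b)}+\underbrace{cn|A|\Big(\frac n{\Delta_{\min}}\Big)^5}_{(c)}.$$

**Proof (Outline).** Three consecutive epochs without errors leave the players with common and accurate gap estimates, whatever happened before. Term (a) pays for signaling and for errors. Term (b) pays for sampling suboptimal profiles, and term (c) for the epochs that are too short to resolve $\Delta_{\min}$. See Appendix C.

**Theorem 2 (Asymptotic bound of S-Audit).**
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le C^*+192\,\Gamma .$$

**Proof (Outline).** If every player's averages agree with the table, then so do their sums. The local audits therefore test the welfare as sharply as a planner would, although no audit data are sent. Separate windows keep holders of different tables from confirming one another. The probe certifies the links that later carry the decision, so with probability $1-O(1/T)$ either everyone commits or nobody does. See Appendix D.

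**Discussion 2.** Both theorems allow several optimal profiles, as is typical in symmetric games. Restarting with horizons $2^{2^k}$ removes the knowledge of $T$ and keeps the regret $O(\log T)$. We have not optimized the exponents in Theorem 1. The convergence in Theorem 2 is very slow, and its purpose is to describe the leading term.

**Corollary 1 (Unknown number of players).** *Let $\omega(T)\to\infty$. There is a rule that is not given $n$ and has $R_T=o(\omega(T)\log T)$ on every game in which each edge of the influence graph lies on a directed cycle.*

The rule first counts the players and then runs S-Elim. See Appendix E. The remaining theorems are lower bounds, proved in Appendix F.

**Theorem 3 (Lower bounds for known $n$).** *Consider any consistent rule.*

*(a) On every connected game with $u_i(a)+\Delta_a/n<1$ for all $i$ and $a$, we have $\liminf R_T/\log T\ge C^*$.*

*(b) For every even $n$ and every $\beta\in(0,1/32]$, there is an interdependent $n$-player game with*
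$$C^*\le32n2^n,\qquad\Gamma\le\frac n{8\beta^2},\qquad\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\frac n{32\beta^2}\ge\frac\Gamma4 .$$
*Part (b) holds even if each player is told its index and its own function $u_i$.*

**Discussion 3.** Part (a) is the bound of Lai and Robbins (1985). Letting $\beta\to0$ in part (b) shows that no rule stays within a constant factor of the planner on all games, even with two players. On the games of part (b), Theorem 2 is tight up to a universal factor for small $\beta$. We do not claim that $\Gamma$ is a lower bound on every game.

**Theorem 4 (Lower bounds for unknown $n$).** *Consider a rule that is not given $n$.*

*(a) If it is consistent, then $R_T/\log T\to\infty$ on every connected game that has a suboptimal profile.*

*(b) Consistent or not, it does not have $R_T=O(\log T)$ on every interdependent game.*

**Theorem 5 (One-way influence).** *Suppose a directed graph has an edge that lies on no directed cycle. Then there are two games with this influence graph such that, for every rule and every $T$, one of them has $R_T\ge T/16$.*

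## 5 Related Works

The closest work is that of Marden, Young and Pao (2014), whose rule makes the welfare maximizers stochastically stable in interdependent games. They also observed that some such condition is needed, and Theorem 5 is a graph version of that observation. Menon and Baras (2013) obtained convergence in probability by decreasing the perturbations over time. Shah and Marden (2026) study the rule of Marden et al. in the presence of a deviating player. That rule needs no common clock, whereas ours do.

Regret bounds for welfare in general games have used explicit communication. Kiremitci, Donmez and Sayin (2025) use one bit per player and round. Kiremitci and Sayin (2026) select welfare-optimal equilibria over communication networks. Without messages, Chang, Jafarnia-Jahromi and Jain (2022) obtain nearly logarithmic regret when the players share a mean payoff function but see independent samples. If every player's action matters in such a game, its influence graph is complete and Theorem 1 applies.

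In multi-player bandits, the players interact only through collisions. Bistritz and Leshem (2021) adapted the dynamics of Marden et al. to that model. Boursier and Perchet (2019) used collisions as a communication channel, and Shi et al. (2020) added error-correcting codes. Wang et al. (2020) matched the centralized constant for homogeneous players who observe collisions. Theorem 3(b) shows that this last result does not extend to general games. We take the idea of implicit communication from this literature, where the form of the channel is known in advance.

Several other ingredients have precedents. Babichenko (2012) showed that knowing the number of players matters for completely uncoupled convergence to Nash equilibrium, and the proof of Theorem 4(b) joins two games in the spirit of his argument. Flood emulates the beeping model of Cornejo and Kuhn (2010). Its test reports a change when the confidence intervals on the two sides of a split are disjoint, as in the detector of Mukherjee and Maillard (2019). A tentative decision followed by a confirmation appears in feedback coding (Yamamoto and Itoh, 1979) and in asymptotically optimal bandit algorithms (Lattimore and Szepesvári, 2017). Theorem 3(b) uses a noisy form of the rectangle argument from communication complexity (Kushilevitz and Nisan, 1997).

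## 6 Conclusions and Future Works

Players who know their number can maximize welfare with logarithmic regret in every connected game, using only their own noisy payoffs. Compared with a planner, they pay an additive signaling cost. Without knowing their number, they must pay an unbounded but arbitrarily slowly growing factor. Three questions remain open: which leading constants are exactly attainable, whether a common clock is needed, and whether an upper bound on $n$ suffices for logarithmic regret in interdependent games.

## Appendix A. Proof of Reliability of Floods (Lemma 1)

We use two standard facts throughout the appendices.

**(F1)** Suppose a profile is held for $m$ rounds, where the profile, the starting round and $m$ are determined by the past. A player's average exceeds its mean by at least $x$ with probability at most $e^{-mx^2/2}$. The bound is $e^{-mx^2/(2n)}$ for the sum of the $n$ players' averages. It is $e^{-mx^2/4}$ for the difference of one player's averages over two such blocks. The lower tails obey the same bounds.

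**(F2)** Suppose each of $\ell$ successive trials fails with conditional probability at most $1/16$. By the Azuma–Hoeffding inequality, at least $\ell/2$ of them fail with probability at most $e^{-\ell/3}$, and at least $\ell/8$ fail with probability at most $e^{-\ell/128}$.

**Step 1. (Accuracy of the blocks):** A flood produces at most $64N^4$ block averages. By (F1), each is off by more than $1/N$ with probability at most $2(8N)^{-4}$. So all are within $1/N$ of their means with probability at least $31/32$. Call this event $E$.

Suppose all inputs are 0. While nobody is active, the two blocks of a stage use the same profile. On $E$, nobody therefore becomes active.

**Step 2. (Spreading):** Let $N$ be adequate and let some input be 1. Call a stage *useful* if everyone is already active, or if the mean payoff of some inactive player changes by more than $4/N$ between its blocks.

If someone is inactive, there is a link $(a,a')$ of strength at least $\gamma>4/N$ from an active player to an inactive one. The first block uses $a$ with probability $1/|A|$. Since $a'$ agrees with $a$ on all inactive players, the second block then uses $a'$ with probability at least $1/|A|$. So every stage is useful with conditional probability at least $N^{-2}$.

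If stages were repeated indefinitely, the expected wait for $n$ useful ones would be at most $nN^2\le N^3$. By Markov's inequality, $32N^3$ stages suffice with probability at least $31/32$. On $E$, each useful stage activates a new player unless all are active. This proves (a).

**Step 3. (Cells and codes):** Part (b) follows from (a) and (F2).

For (c), Hoeffding's inequality shows that a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}\le1/Q$ of $\{0,1\}^\ell$. So $Q$ codewords at pairwise distance greater than $\ell/4$ can be chosen greedily. Everyone decodes correctly if fewer than $\ell/8$ floods fail. By (F2), this has probability at least $1-e^{-\lambda}$. ∎

## Appendix B. Proof of Unanimity of Surveys (Lemma 2)

**Step 1. (Good event):** Consider the event on which the following three statements hold.

1. Nobody reads an unmarked cell as marked.
2. If $N$ is adequate, everyone reads every cell correctly.
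3. In every sampling block, each player's average is within $1/(2N)$ of its mean.

The profile is constant within a sampling block whatever the players believe, so (F1) applies. Together with Lemma 1(b), it bounds the probability of the complement by $(2nN^2+2nN)e^{-\lambda}\le3N^3e^{-\lambda}$. We now work on this event.

**Step 2. (A returned table is accurate):** Suppose some player returns a table. In step 4 it read a mark for each of the $n$ labels. By statement 1, each label belongs to a player who had not given up before step 4. There are exactly $n$ players, so the labels are distinct and nobody had given up before step 4.

Exactly one size was therefore marked for each label in step 2, namely the true one. By statement 1, everyone read the true sizes. Hence $|A|\le N$, and everyone enumerated the same profiles during sampling. By statement 3, the rounded averages are within $1/N$ of the true means. By statement 1, they are the entries of the returned table.

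**Step 3. (Everyone returns it):** A link of strength greater than $6/N$ in the table has true strength greater than $4/N$. Since the table passed step 5, we get $\gamma>4/N$, so $N$ is adequate. By statement 2, every player read the same table and returns it.

**Step 4. (Success):** If $N\ge\max\{|A|,9/\gamma\}$, then $N$ is adequate and every cell is read correctly. If the players also mark distinct cells in step 1, nobody gives up. Links of true strength at least $\gamma$ have strength at least $7/N$ in the table, so step 5 returns it. ∎

## Appendix C. Proof of Regret Bound of S-Elim (Theorem 1)

**Step 1. (Cost of the surveys):** The exceptional events of Lemma 2 have total probability at most $\sum_{N\ge4}1/(N^2T)\le1/T$. They contribute at most $n$ to the regret. Outside them, all players leave the loop together, with distinct labels and an adequate $N$, unless the horizon ends first.

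Let $N_0=\lceil\max\{n^2,|A|,9/\gamma\}\rceil\le10M$. Since $N\ge n^2$, the players mark distinct cells in step 1 with probability at least $1/2$, independently in each survey. The last value of $N$ is therefore at most $N_0+Z$, where $\mathbb P(Z\ge z)\le2^{-z}$.

The surveys up to $N$ last at most $cnN^8\log^2N\log T$ rounds, and each round costs at most $n\le\log_2M$. Their expected regret is at most $cM^9\log T$.

From now on we condition on the history up to a successful survey. This fixes $N$ and the timing of all epochs.

**Step 2. (Cost of the broadcasts):** Epoch $k\ge1$ starts only if $H_{k-1}\le T$, and epoch 0 only if $N\le T$. Since $H_k=H_{k-1}^2$, the epochs that start satisfy
$$\sum_k\log H_k\le4\log T.\tag{1}$$
The broadcasts of epoch $k$ use at most $cn|A|\log H_k$ floods. In total they cost at most $cn^2|A|N^5\log N\log T$.

**Step 3. (Clean epochs):** Call an epoch *clean* if both of the following hold.

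* All its broadcasts are decoded correctly by everyone.
* If the players started it with the same function $h$, every interval $[L_i(a),U_i(a)]$ contains $u_i(a)$.

By Lemma 1(c) and (F1), epoch $k$ fails to be clean with probability at most $(n+2n|A|)H_k^{-11}\le H_k^{-8}$.

**Step 4. (Three clean epochs suffice):** Let $k\ge3$ and suppose that epochs $k-3$, $k-2$ and $k-1$ are clean. The function $h$ depends only on the latest broadcasts, so the players share it in epochs $k-2$, $k-1$ and $k$.

The intervals of epoch $k-2$ are correct. Hence the function used in epoch $k-1$ satisfies $h(a)\le\Delta_a$ for every $a$. Put
$$\epsilon_k=2n\sqrt{2\lambda_{k-1}/H_{k-1}}+2n/H_{k-1}\le cnH_{k-1}^{-1/3}.$$
By the choice of $m(a)$, the intervals for $a$ in epoch $k-1$ have total width at most
$$2n\sqrt{2\lambda_{k-1}/m(a)}+2n/H_{k-1}\le\Delta_a/4+\epsilon_k .$$
These intervals are also correct. Comparing $a$ with an optimal profile, we find that the function used in epoch $k$ satisfies $h(a)\ge3\Delta_a/4-2\epsilon_k$.

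If $\Delta_a\ge8\epsilon_k$, then $h(a)\ge\Delta_a/2>0$. Such a profile is not $a^\circ$, because a maximizer of $\sum_iL_i$ has $h=0$. It is therefore played at most $1+512n^2\lambda_k/\Delta_a^2$ times in step 1 of epoch $k$, at a cost of at most $513n^2\lambda_k/\Delta_a$. By (1), these costs sum to at most term (b).

The remaining profiles cost at most $8\epsilon_k|A|H_k\le cn|A|H_{k-1}^{5/3}$ together. They cost nothing unless $\Delta_{\min}<8\epsilon_k$, which forces $H_{k-1}\le(cn/\Delta_{\min})^3$. Since $H_k$ grows at least geometrically, the sum over these epochs is at most term (c).

**Step 5. (Other epochs):** Step 1 of epochs 0, 1 and 2 costs at most $3nN^5$ in total. For $k\ge3$, the hypothesis of Step 4 fails with probability at most $3H_{k-3}^{-8}=3/H_k$. In that case step 1 costs at most $n|A|H_k$. By (1) there are at most $4\log T$ epochs, so these failures contribute at most $12n|A|\log T$.

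Averaging Steps 2 and 5 over $N\le N_0+Z$ gives at most $cM^9\log T$. With Step 1, this is term (a). ∎

## Appendix D. Proof of Regret Bound of S-Audit (Theorem 2)

Fix the game and let $T\to\infty$. Then $N\to\infty$ and $N^2=o(L)$. Implicit constants may depend on the game.

**Step 1. (The surveys):** Step 1 lasts $o(L)$ rounds. Let $S$ be the event that it leaves all players with distinct labels and the same table, accurate to $1/N$. By Lemma 2, $\mathbb P(S^c)\le L^{-3}+2^{-r}\le2L^{-3}$ for large $T$.

There are at most $N^n(N+1)^{nN}=L^{o(1)}$ possible tables. So step 2 lasts at most $L^2$ rounds for large $T$, and its regret on $S^c$ contributes $o(1)$.

**Step 2. (Good event):** Condition on an arbitrary outcome of step 1, including outcomes outside $S$. Each player receives at most $n+1$ signals. For each of them, let $\bar d$ be the difference between the receiver's true means at the two profiles actually played. Let $E$ be the event that both of the following hold.

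* Every signal satisfies $|d-\bar d|<\hat s/4$.
* If all players hold the same table with distinct labels, then $|\bar W(a)-W(a)|<g_a$ for every $a$. Here $\bar W(a)$ is the sum of the players' audit averages.

By (F1), $\mathbb P(E^c)\le2(n(n+1)+|A|)/T$. So $E^c$ contributes $O(1)$ to the regret.

**Step 3. (Everyone commits or nobody does):** In the window of a table, every player who does not hold that table plays a constant action. The two blocks of a signal therefore use the same profile, unless a holder of that table with the sender's label says yes. On $E$, a reading $d\ge\hat s/4$ implies $\bar d>0$, so such a sender exists.

Suppose that $E$ holds and some player with table $\hat u$ commits. Tracing (d) back to the root shows that a holder of $\hat u$ with label 1 approved. Tracing (c) back to the leaves shows that, for every label, some holder of $\hat u$ with that label approved. There are $n$ labels and $n$ players. Hence all players hold $\hat u$, their labels are distinct, and all of them approved.

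In particular, every out-tree link gave $d\ge3\hat s/4$ in (b), so it had $\bar d>\hat s/2$. A yes on that link in (d) uses the same two profiles, and so gives $d>\hat s/4$. By induction from the root, everyone commits.

**Step 4. (A committed target is optimal):** In the situation of Step 3 everyone passed the audit, so $|\bar W(a)-\hat W(a)|\le2n/N$ for all $a$. We have $g_a\le\hat\Delta_a+1/N$ and $g_{\hat a}=1/N$. On $E$, this gives
$$W(a)\le\hat W(\hat a)+\frac{2n+1}N\quad\text{for all }a,\qquad W(\hat a)\ge\hat W(\hat a)-\frac{2n+1}N .$$
Thus $\Delta_{\hat a}\le(4n+2)/N$, which forces $\Delta_{\hat a}=0$ for large $T$.

**Step 5. (Commitment is likely):** Condition on an outcome in $S$. Since $g_a\le n$, we have $m_a\ge2L/n$. Each audit average is within $1/N$ of its mean, except with probability $2e^{-L/(nN^2)}=o(1)$. So everyone passes the audit with probability $1-o(1)$.

Every pair of profiles with $\hat s>6/N$ is a true link. There are finitely many true links, so for large $T$ they are exactly the pairs with $\hat s>6/N$, and $\hat s=s+o(1)$ for each. A yes then gives $\bar d\ge7\hat s/8$. By (F1), it gives $d\ge3\hat s/4$ except with probability $T^{-1/4}$. Hence, with probability $1-o(1)$, every sender says yes and everyone commits.

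If nobody commits, all players start S-Elim in the same round, at expected cost $O(L)$ by Theorem 1. Together with Steps 1–4, this shows that step 3 of the algorithm costs $o(L)$ in expectation.

**Step 6. (Cost of the verification):** On $S$, the target is optimal for large $T$. So step 2 incurs regret only during (a)–(d). For $\Delta_a>0$ we have $g_a=\Delta_a+o(1)$, and the audit costs
$$\sum_a\Delta_am_a=(C^*+o(1))L .$$
The estimated link costs converge to the true ones, so the chosen set of links has true cost $\Gamma+o(1)$. When every sender says yes, each of (b), (c) and (d) costs at most $(64\Gamma+o(1))L$. Otherwise, which has probability $o(1)$, they cost $O(L)$.

Adding all contributions gives $R_T\le(C^*+192\Gamma+o(1))L$. ∎

## Appendix E. Proof of Corollary 1

**Step 1. (Components):** If every edge lies on a cycle, no edge joins two different strongly connected components. Each component then plays its own game, and the regret is the sum of their regrets.

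**Step 2. (Counting):** Let $N=\max\{2,\lfloor\omega(T)^{1/8}\rfloor\}$. A trial has $N$ cells with $\lambda=\log(32N)$. Each player marks one uniformly at random and counts the cells that it reads as marked. After $\lceil3\log T\rceil$ trials, it takes its most frequent count $\hat n$. If $\hat n\ge2$, it runs S-Elim with $n=\hat n$. If $\hat n=1$, it runs UCB (Auer et al., 2002), which has regret $O(\log T)$ on every fixed 1-sub-Gaussian bandit (Lattimore and Szepesvári, 2020, Theorem 7.1).

**Step 3. (Regret):** For large $T$, we have $N\ge32n^2$, and $N$ is adequate for every component with at least two players. For a single-player component, the conclusion of Lemma 1(b) follows from Step 1 of Appendix A and (F2).

Within a component, a trial has a repeated mark with probability at most $1/32$, and a misread cell with probability at most $1/32$. By (F2), all its members find its true size with probability at least $1-1/T$.

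Counting lasts $O(N^7\log T)$ rounds. By Theorem 1, $R_T=O(\omega(T)^{7/8}\log T)$. ∎

## Appendix F. Proofs of Regret Lower Bounds (Theorems 3, 4 and 5)

Let $P$ and $P'$ be two laws of the interaction that differ only in the conditional means $\mu_{i,t}$ and $\mu'_{i,t}$ of the Gaussian payoffs. The chain rule and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) give, for every event $E$,
$$\mathrm{KL}(P,P')=\tfrac12\,\mathbb E_P\sum_{t,i}(\mu_{i,t}-\mu'_{i,t})^2,\qquad P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.\tag{2}$$
In particular, if both probabilities are at most $T^{-1+o(1)}$, then $\mathrm{KL}(P,P')\ge(1-o(1))\log T$.

### Theorem 3(a)

Fix a suboptimal profile $a$, and let $X_a$ be the number of times it is played. Raise every $u_i(a)$ by $(\Delta_a+\eta)/n$. For all small enough $\eta>0$, the means stay in $[0,1]$ and no link disappears. The new game is connected and has $a$ as its unique optimum.

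Apply (2) with $E=\{X_a\ge T/2\}$. Consistency and Markov's inequality bound both probabilities by $T^{-1+o(1)}$. Hence
$$\mathbb E[X_a]\,\frac{(\Delta_a+\eta)^2}{2n}\ge(1-o(1))\log T .$$
Let $\eta\to0$ and use $R_T=\sum_a\Delta_a\mathbb E[X_a]$. ∎

### Theorem 3(b)

**Step 1. (The games):** Arrange the $n=2k$ players in a cycle $p_1,q_1,\dots,p_k,q_k$, with $q_0=q_k$. Each has actions $\{0,1\}$. For $\sigma\in\{0,1\}^k$, define $G^\sigma$ by
$$u_{p_l}(a)=\tfrac14+\tfrac{2\sigma_l-1}{16}a_{p_l}-\beta a_{q_{l-1}},\qquad u_{q_l}(a)=\tfrac14-\tfrac1{16}a_{q_l}-\big(\beta+\tfrac{\sigma_l}8\big)a_{p_l}.$$
All means lie in $[0,1]$. Each player affects its successor at every profile, so the game is interdependent.

For every $\sigma$, we have $\Delta_a=(1/16+\beta)\sum_ja_j$. This gives $C^*\le32n2^n$. The $n$ links that start at the all-zero profile give $\Gamma\le n/(8\beta^2)$.

Let $x_j^\sigma$ be the expected number of rounds in which player $j$ plays 1. Then $R_T(G^\sigma)\ge\frac1{16}\sum_jx_j^\sigma$.

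**Step 2. (A hybrid game):** Fix $l$ and the other coordinates of $\sigma$. Write $p=p_l$, $q=q_l$ and $v=q_{l-1}$. Let $G^1$ and $G^0$ be the games with $\sigma_l=1$ and $\sigma_l=0$.

Let $G^\times$ give $p$ its payoff function from $G^1$, and everyone else theirs from $G^0$. This game is interdependent. Its welfare is affine in $a$, and the coefficient of $a_p$ is $1/16-\beta\ge1/32$. So $p$ should play 1 in $G^\times$, whereas it should play 0 in $G^1$.

**Step 3. (Joining two runs):** Let $P$ be the law of two independent runs of the rule, run 1 in $G^1$ and run 0 in $G^0$. Define $P'$ by making two changes.

* The payoff of $p$ in run 1 is computed from the action of $v$ in run 0.
* The payoff of $q$ in run 0 is computed from the action of $p$ in run 1.

Under $P'$, take $p$ from run 1 and all other players from run 0. Their payoffs depend only on their own actions, exactly as in $G^\times$. Their indices and payoff functions are also those of $G^\times$. So together they form a run of the rule in $G^\times$.

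Both changes affect a term with coefficient $\beta$. With superscripts denoting the run, (2) gives
$$\mathrm{KL}(P,P')=\frac{\beta^2}2\,\mathbb E_P\sum_t\big[(a^1_{v,t}-a^0_{v,t})^2+(a^1_{p,t}-a^0_{p,t})^2\big]\le\frac{\beta^2}2\big(x_v^1+x_v^0+x_p^1+x_p^0\big).$$
Let $E$ be the event that $p$ plays 1 at least $T/2$ times in run 1. Then $P(E)\le32R_T(G^1)/T$ and $P'(E^c)\le64R_T(G^\times)/T$. By consistency,
$$x_v^1+x_v^0+x_p^1+x_p^0\ge(2-o(1))\beta^{-2}\log T .$$

**Step 4. (Averaging):** Average this inequality over the other coordinates of $\sigma$, and sum over $l$. The pairs $\{q_{l-1},p_l\}$ partition the players, so
$$2^{-k}\sum_\sigma R_T(G^\sigma)\ge(1-o(1))\frac{n\log T}{32\beta^2}.$$
There are finitely many $\sigma$, so one of them attains the claimed limit superior. ∎

### Theorem 4(a)

Let $G$ be a connected game with a suboptimal profile $b$, and let $\eta\in(0,1/2]$. Add $n+1$ players with actions $\{0,1\}$. Give each of them the mean payoff $\mathbf 1\{a=b\}$, where $a$ is the profile of the original players.

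When $a=b$, shift the mean of player 1 by $\eta$ times the average action of the new players, in a direction that keeps it in $[0,1]$. Call this game $G_\eta$. It is connected: the old links remain, the original players affect the new ones, and the new ones affect player 1. Since $\Delta_b\le n$, every round with $a\ne b$ costs at least 1 in $G_\eta$.

Let $P'$ be the law of the rule in $G_\eta$, and $P$ its law in $G_0$, the same game with no shift. The rule is not given $n$, so under $P$ the original players behave exactly as in $G$.

Let $X_b$ count the rounds with $a=b$, and take $E=\{X_b\ge T/2\}$. Consistency on $G$ and $G_\eta$, together with (2), gives
$$\tfrac12\eta^2\,\mathbb E_P[X_b]\ge\mathrm{KL}(P,P')\ge(1-o(1))\log T .$$
Hence $\liminf R_T(G)/\log T\ge2\Delta_b/\eta^2$. Let $\eta\to0$. ∎

### Theorem 4(b)

**Step 1. (Two separate games):** For $k\ge2$, let $G_k$ have $k$ players with actions $\{0,1\}$ and means $1/2-|a|/(4k)$, where $|a|$ is the number of ones. This game is interdependent, and every nonzero profile has gap at least $1/4$. Suppose that, for each $k$, we have $R_T(G_k)\le c_k\log T$ for all $T\ge2$. Otherwise there is nothing to prove.

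Choose $k\ge\max\{4,32c_2\}$, and then $\eta\in(0,1/4]$ with $16c_k\eta^2\le1$. Let $P$ be the law of independent runs in $G_2$ and $G_k$, with profiles $x$ and $y$. Let $X$ and $Y$ count the rounds with $x\ne0$ and $y\ne0$. Then $\mathbb E_PX\le4c_2\log T$ and $\mathbb E_PY\le4c_k\log T$.

**Step 2. (One joint game):** Form a game $G'$ on all $k+2$ players. Subtract $\eta|y|/k$ from the two means of $G_2$, and add $|x|/k$ to the $k$ means of $G_k$. The game $G'$ is interdependent and has means in $[0,1]$. Each coordinate of $x$ has welfare coefficient $3/4$, so a round with $x=0$ costs at least $3/2$.

The rule is not given $n$, so its law $P'$ in $G'$ differs from $P$ only in the means. By (2),
$$\mathrm{KL}(P,P')\le\tfrac2k\,\mathbb E_PX+\eta^2\,\mathbb E_PY\le\tfrac12\log T .$$
Also $P(X\ge T/2)\le8c_2(\log T)/T$. Thus $P'(X<T/2)\ge(\frac12-o(1))T^{-1/2}$, and $R_T(G')\ge\sqrt T/4$ for large $T$. ∎

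### Theorem 5

Let the edge $j\to i$ lie on no cycle. Give every player the actions $\{0,1\}$, and set $u_l(a)=\frac12+\sum_{k\to l}w_{kl}a_k$. Take $w_{kl}=1/(8n)$ on every edge other than $j\to i$. Take $w_{ji}=1/4$ in the first game and $w_{ji}=-1/4$ in the second. The coefficient of $a_j$ in the welfare is at least $1/4$ in the first game and at most $-1/8$ in the second.

Let $B$ consist of $j$ and all players with a directed path to $j$. Then $i\notin B$. The payoffs of the players in $B$ depend only on actions within $B$, and are the same in both games. So the actions of $j$ have the same law in both.

Each action of $j$ costs at least $1/8$ in one of the two games. The two regrets therefore sum to at least $T/8$. ∎
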